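# Pointwise risk of optimal regression trees in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal regression tree minimizes the residual sum of squares plus a penalty $\lambda$ per leaf. Its mean squared error is well understood. We determine its worst-case pointwise error under local smoothness. On the lattice $[N]^d$, with polynomial leaves of any degree and one choice $\lambda\asymp\sigma^2\log N$, the error is of order at most $(\log N/N)^{\alpha/(2\alpha+1)}$ simultaneously at all points, where $\alpha$ is the local Hölder exponent. No restriction is placed on the size, shape or depth of the leaves. For $d=1$ this is the optimal adaptive rate, and it confirms a conjecture of Chatterjee, Goswami and Mukherjee. For $d\ge2$ it is the rate obtainable from a single line of the lattice, and we prove that it is attained, logarithm included. Optimal trees are therefore locally adaptive if and only if $d=1$. Under a uniform random design we prove a monotonicity formula for optimal trees. It shows that they converge uniformly at a polynomial rate on Hölder classes in every dimension, although for $d\ge2$ they miss the minimax rate by a power of the sample size.

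## 1. Introduction

### 1.1. Optimal trees: global and local adaptivity

Let $\mathbb L=[N]^d$ with $N\ge2$, and let $n=N^d$. We observe
$$y_x=\theta^*_x+\epsilon_x,\qquad \theta_x^*=f(x/N),\qquad x\in\mathbb L,\tag{1.1}$$
where the $\epsilon_x$ are independent and $\mathbb E e^{t\epsilon_x}\le e^{\sigma^2t^2/2}$ for all real $t$. The *optimal regression tree* (ORT) of degree $r$ solves
$$\min_{T,\theta}\ \|y-\theta\|^2+\lambda|T|.\tag{1.2}$$
Here $T$ ranges over axis-parallel decision trees, $|T|$ is the number of leaves, and $\theta$ is a polynomial of degree at most $r$ on each leaf. For $d=1$ this is $\ell_0$-penalized piecewise polynomial regression.

Estimators of this kind satisfy oracle inequalities in mean squared error [3, 6, 9, 16]. These say little about the prediction at a given point, since a leaf with few observations can be badly wrong and hardly affect the average.

Chatterjee, Goswami and Mukherjee [7] turned the optimality conditions of (1.2), for $d=1$, into a bandwidth selector called LASER. They proved that it is *locally adaptive*: with one value of its tuning parameter, it attains at every point the rate dictated by the smoothness of $f$ near that point. They suggested that univariate tree estimators might have this property themselves [7, §1.3]. We answer this question and its analogue in every dimension.

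### 1.2. From optimality of a tree to the size of its leaves

Splitting a leaf of an optimal tree cannot reduce the residual sum of squares by more than $\lambda$. As in [7], this controls the bias. To control the variance one needs the leaf to be large. LASER achieves this by construction, because it takes the largest admissible window. An optimal tree obeys no such rule, and its leaf at $x$ is influenced by data far from $x$.

We therefore use a second comparison. Delete a small leaf $A$, and stretch its sibling subtree across the gap. This saves $\lambda$, so the stretched fit must be poor on $A$. Where $f$ is smooth, this forces a neighbouring leaf to be at most half as large as $A$, and repeating the argument gives a contradiction.

For $d\ge2$ the stretched fit may have as many pieces as $A$ has points, so a complexity bound on its correlation with the noise is useless. However, every subtree of an optimal tree is optimal for its own data. The sibling's fit is thus a function of observations outside $A$, and it can be treated as a single fixed vector.

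### 1.3. The results in relation to earlier work

Pointwise adaptation by explicit bandwidth selection goes back to Lepski [11]; see also [10, 7]. Sup-norm and pointwise results for univariate Bayesian trees appear in [4, 12]. Uniform bounds for partition estimators whose cells have controlled mass or shape appear in [14, 2].

For greedy CART, Cattaneo, Klusowski and Tian [5] showed that pointwise convergence can be slower than any polynomial. Xu, Cai and Tan [15] proved pointwise adaptation for greedy CART stopped by a minimum impurity decrease. They assume a sufficient impurity decrease condition, with further structural conditions when $d\ge2$. Their univariate proof also bounds leaf sizes from below, but it uses the greedy splitting rule. For globally optimal trees [1, 6, 9, 16] we know of no earlier pointwise rate under smoothness assumptions alone.

Our contributions are the following.

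- We prove a pointwise oracle inequality for ORT, valid for every signal, degree and dimension (Theorem 1). For $d=1$ it gives the risk bound proved for LASER in [7].
- We prove that the resulting local rate is exact for every $d\ge2$. It is also the exact sup-norm rate on global Hölder classes with $\alpha<1/2$ (Theorem 3).
- We prove uniform convergence at a polynomial rate under random design, with no minimum leaf size and no sample splitting (Theorem 4).

Lower bounds on the size of cells and monotonicity formulas are familiar from geometric variational problems, such as the Mumford–Shah problem [8]. We borrow this point of view, but no result from that theory.

### 1.4. Outline

Section 2 defines the estimators and states the results. Section 3 proves Theorem 1, Section 4 proves the matching lower bound, and Section 5 treats random design. Section 6 lists what remains open.

### 1.5. Notation and conventions

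We write $[N]=\{1,\dots,N\}$. A *box* is a nonempty product of integer intervals, and $|R|$ is its cardinality. The Euclidean and maximum norms over $R$ are $\|\cdot\|_R$ and $\|\cdot\|_{\infty,R}$. The space $S_R$ consists of the restrictions to $R$ of polynomials of total degree at most $r$, and $\Pi_R$ is the orthogonal projection onto it.

Let $\alpha=r_0+\alpha_0$ with $r_0\ge 0$ an integer and $\alpha_0\in(0,1]$. Then $|f|_\alpha$ is the largest $\alpha_0$-Hölder seminorm, for the $\ell_\infty$ distance, of a partial derivative of $f$ of order $r_0$. The class $\mathcal H^\alpha$ consists of the $f$ on $[0,1]^d$ with $|f|\le1$ and $|f|_\alpha\le1$.

"W.h.p." means with probability at least $1-n^{-2}$. Constants $c,C$ may change from line to line. They depend only on $d$ and $r$ in Section 3, and may also depend on $\alpha$ in Sections 4 and 5.

## 2. Description of the estimators and risk bounds

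### 2.1. Formal description

A *tree* on a box $B$ is either the single leaf $B$, or an axis-parallel cut of $B$ into two boxes together with a tree on each. The boxes that occur are its *nodes*. A tree $T$ on $B$ is *optimal* if it minimizes
$$\sum_{L\text{ leaf of }T}\|y-\Pi_Ly\|_L^2+\lambda|T|.$$
The ORT estimate $\hat\theta$ equals $\Pi_Ly$ on each leaf $L$ of an optimal tree on $\mathbb L$. It can be computed in polynomial time by dynamic programming [6]. When $N$ is a power of two, *dyadic CART* [9, 6] is defined in the same way using only midpoint cuts.

### 2.2. Pointwise risk bounds

For $x\in\mathbb L$ and $h\in[N]$, let
$$Q(x,h)=\{x'\in\mathbb L:\|x'-x\|_\infty<h\},\qquad b(x,h)=\min_{\deg p\le r}\|\theta^*-p\|_{\infty,Q(x,h)}.$$

**Theorem 1 (Pointwise oracle inequality).** *There are constants $C_1,C_2$, depending only on $d$ and $r$, such that the following holds w.h.p. for any $\theta^*$ and any $\lambda\ge C_1\sigma^2\log n$. Every optimal tree satisfies, simultaneously for all $x\in\mathbb L$,*
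$$|\hat\theta_x-\theta_x^*|\le C_2\min_{h\in[N]}\Big(b(x,h)+\sqrt{\lambda/h}\Big).\tag{2.1}$$
*Dyadic CART satisfies the same bound with $\lambda\log n$ in place of $\lambda$ on the right.*

**Corollary 2.** *On the same event, let $x\in\mathbb L$, $s\in(0,1]$ and $\alpha\in(0,r+1]$. If $|f|_\alpha\le H$ on $\{t\in[0,1]^d:\|t-x/N\|_\infty\le s\}$, then ORT satisfies*
$$|\hat\theta_x-\theta^*_x|\le C\Big(H^{\frac1{2\alpha+1}}\big(\tfrac\lambda N\big)^{\frac\alpha{2\alpha+1}}+\big(\tfrac{\lambda}{Ns}\big)^{\frac12}\Big).\tag{2.2}$$

The cube $Q(x,h)$ has about $h^d$ points, so the term $\sqrt{\lambda/h}$ looks wasteful when $d\ge2$. The next result shows that it cannot be improved. Put
$$\beta=\frac{\alpha}{2\alpha+1}\cdot\frac{2\alpha}{2\alpha+d-1}=\frac{\alpha}{2\alpha+d+\frac{d-1}{2\alpha}}.$$

**Theorem 3 (Sharpness).** *Fix $d\ge2$, $\alpha\in(0,r+1]$, $H\ge0$, $\sigma>0$ and $C_3\ge C_1$. Let $\lambda=C_3\sigma^2\log n$. There are $s,c>0$, depending only on $d,r,\alpha$, such that the following hold for ORT and for dyadic CART whenever $N$ is a sufficiently large power of two.*

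*(a) There is an $f$ with $|f|_\alpha\le H$ on the slab $\{|t_d-\frac12|\le s\}$ such that, w.h.p., at least half of the points $x$ with $x_d=N/2$ satisfy*
$$|\hat\theta_x-\theta^*_x|\ge c\Big(H^{\frac1{2\alpha+1}}\big(\tfrac\lambda N\big)^{\frac\alpha{2\alpha+1}}+\big(\tfrac{\lambda}{N}\big)^{\frac12}\Big).$$

*(b) There is an $f\in\mathcal H^\alpha$ such that, w.h.p.,*
$$\|\hat\theta-\theta^*\|_\infty\ge\begin{cases}c\,(\lambda/N)^{\alpha/(2\alpha+1)},&\alpha<1/2,\\ c\,(\lambda/n)^{\beta},&\alpha\ge1/2.\end{cases}$$

We make some comments on these results.

- For $d=1$ and $\lambda=C_1\sigma^2\log n$, (2.2) is the bound proved for LASER in [7]. Its logarithm is the known price of pointwise adaptation [11]. So $\ell_0$-penalized least squares is itself locally adaptive, and dyadic CART is too, up to one more logarithm.
- Theorem 1 assumes nothing about $f$ away from $x$. Distant roughness can reduce the effective sample size at $x$ from $N^d$ to $N$, but no further.
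- The minimax sup-norm rate on $\mathcal H^\alpha$ is $(\log n/n)^{\alpha/(2\alpha+d)}$ [13]. By Theorem 3(b), optimal trees miss it by a power of $n$ for every $d\ge2$ and every $\alpha$. For $\alpha<1/2$ the exact rate of ORT is $(\log n/n^{1/d})^{\alpha/(2\alpha+1)}$.
- The bad signals, which depend on $N$, are easy to describe for $d=2$. Draw faint stripes a few pixels wide, and erase them in a narrow transverse band. The tree spends one leaf per stripe. Stopping these leaves at the band would double their number, so most of them run through it. A bump inside the band is then seen one stripe at a time.

### 2.3. Random design

Now let $X_1,\dots,X_n$ be independent and uniform on $(0,1]^d$, and let $y_i=f(X_i)+\epsilon_i$. The errors are as before and independent of the design. Let $\hat f$ minimize
$$\sum_i(y_i-g(X_i))^2+\lambda|T|$$
over trees $T$ with thresholds in $N^{-1}\mathbb Z$ and functions $g$ that are constant on leaves, with $|g|\le1$. Here $N$ is any integer with $n\le N\le n^5$. For $N=n^5$ the grid separates all sample coordinates with probability at least $1-dn^{-3}$.

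We break ties *locally*: the subtree and leaf values chosen at a node $B$ depend only on $B$ and the observations in $B$. Dynamic programming with a fixed order of preference does this.

**Theorem 4 (Uniform convergence under random design).** *Let $0<\alpha\le1$ and $\gamma=2\alpha/(2\alpha+1)$.*

*(a) For each $\tau>0$ there is $C_4=C_4(\tau,\alpha,d)$ such that, if $f\in\mathcal H^\alpha$ and $\lambda\ge C_4(1+\sigma^2)\log n$, then w.h.p.*
$$\|\hat f-f\|_\infty\le C_4\,n^\tau\,(\lambda/n)^{\gamma^d\alpha/(2\alpha+d)}.$$

*(b) Let $d\ge2$, let $N$ be a power of two, and let $\lambda$ be a fixed, sufficiently large multiple of $\log n$. For large $n$ there is an $f\in\mathcal H^\alpha$ with $\|\hat f-f\|_\infty\ge c(\lambda/n)^\beta$ w.h.p. There is also an $f$ with $|f|\le1$, vanishing on a fixed slab $\{|t_d-\frac12|\le s\}$, such that w.h.p. $|\hat f|\ge c$ on half of the hyperplane $\{t_d=\frac12\}$.*

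The last assertion shows that the global smoothness in (a) cannot be replaced by local smoothness.

## 3. Proof of the main result

The proof has four stages. It uses a small constant $\eta\in(0,1/100]$ and a large integer $M\ge r+2$, both fixed in Stage 3. The constants $C$ in Stages 2 and 3 do not depend on them. The facts about polynomials that we need are in §3.1.

Call $(x,h)$ *flat* if $h\,b(x,h)^2\le\eta\lambda$. It suffices to prove that
$$|\hat\theta_x-\theta^*_x|\le C\sqrt{\lambda/h}\quad\text{for all flat }(x,h).\tag{3.1}$$
Indeed, $b(x,1)=0$ and $b(x,\cdot)$ is nondecreasing. If $(x,h)$ is not flat, let $h'<h$ be the largest flat value. Then $\lambda/h'\le2\lambda/(h'+1)\le2b(x,h)^2/\eta$, so (3.1) at $h'$ gives the bound in (2.1) at $h$.

For each $(x,h)$, fix a polynomial $p_{x,h}$ attaining $b(x,h)$.

**Stage 1: The effective noise.** For each box $B$, let $T_B$ be the first optimal tree on $B$ in some fixed ordering, and let $\hat\theta^B$ be its fit. Both are functions of $y_B$ alone.

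Suppose that one cut divides a box into $A$ and $B$. Listing the cut coordinate first, write $A=I\times F$. The leaves of $T_B$ adjacent to $A$ have the form $L=J\times F_L$, and the sets $F_L$ partition $F$.

Given $p=p_{x,h}$, define the *continuation* $v\in\mathbb R^A$ as follows. For such a leaf $L$ and $z\in F_L$, take the univariate polynomial of degree less than $\min(r+1,|J|)$ that agrees with $(\hat\theta^B-p)(\cdot,z)$ on $J$. Let $v(\cdot,z)$ be its restriction to $I$.

This operation reduces $\hat\theta^B-p$ modulo $\prod_{j\in J}(t-j)$, which does not raise the total degree. Hence the function equal to $\hat\theta^B$ on $L$ and to $p+v$ on $I\times F_L$ belongs to $S_{(I\cup J)\times F_L}$.

**Lemma 5.** *If $C_1$ is large enough in terms of $\eta,d,r$, the following hold w.h.p.*

*(N1) For every box $R$, the projection of $\epsilon_R$ onto $S_R+\operatorname{span}(\theta^*_R)$ has squared norm at most $\eta\lambda$.*

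*(N2) For all $A,B,x,h$ as above, $|\langle\epsilon_A,v\rangle|\le\sqrt{\eta\lambda}\,\|v\|_A$.*

*Proof.* For a fixed unit vector $e$ we have $\mathbb P(|\langle\epsilon,e\rangle|>t)\le2e^{-t^2/2\sigma^2}$. For (N1), apply this to an orthonormal basis of each of the at most $n^2$ spaces, whose dimensions are bounded in terms of $d,r$. For (N2), apply it conditionally on $y_B$, which determines $v$ and is independent of $\epsilon_A$. There are at most $n^6$ quadruples $(A,B,x,h)$. A union bound finishes the proof. ∎

From now on we work on this event. Fix a flat pair $(x,h)$, and write $Q=Q(x,h)$ and $p=p_{x,h}$. For every box $R\subset Q$ with $|R|\le h$, flatness and (N1) give
$$\|\theta^*-p\|_R\le\sqrt{\eta\lambda},\qquad\|\Pi_R(y-p)\|_R\le2\sqrt{\eta\lambda}.\tag{3.2}$$

**Stage 2: The error on a leaf.**

**Lemma 6.** *Let $L$ be a leaf of an optimal tree on $\mathbb L$ with fit $\hat\theta$.*

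*(i) If $L\subset Q$ and $|L|\le h$, then $\|\hat\theta-p\|_{\infty,L}\le C\sqrt{\eta\lambda/|L|}$.*

*(ii) For every box $R\subset L\cap Q$, we have $\|\hat\theta-p\|_{\infty,R}\le C\sqrt{\lambda/\min(|R|,h)}$.*

*Proof.* On $L$ we have $\hat\theta-p=\Pi_L(y-p)$, so (i) follows from (3.2) and Lemma 8.

Part (ii) adapts the bias argument of [7]. The box $R$ can be separated from the rest of $L$ by at most $2d$ cuts. Refitting on $R$ alone lowers the residual sum of squares by $\|\Pi_Ry-\hat\theta\|_R^2$, which is therefore at most $2d\lambda$. Thus
$$\|\hat\theta-p\|_R\le\sqrt{2d\lambda}+\sqrt{\eta\lambda}+b(x,h)\sqrt{|R|}.$$
Now apply Lemma 8 and $b(x,h)\le\sqrt{\lambda/h}$. ∎

The factor $\eta$ in (i) is essential in the next stage.

**Stage 3: There are no small leaves.** For a box $A$, put $\rho(A)=\max_{a\in A}\|a-x\|_\infty$. Call $A$ *small* if
$$\rho(A)+M|A|\le h.$$

**Proposition 7.** *If $\eta$ and $1/M$ are small enough in terms of $d,r$, then no optimal tree on $\mathbb L$ has a small leaf.*

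*Proof.* Suppose otherwise. Among all small leaves of all optimal trees, choose one, $A$, of least cardinality $\nu$. It is not the root, because $\nu\le h/M<n$. Let $B$ be its sibling. Replacing the subtree at $B$ by $T_B$ preserves optimality, so we may assume that this subtree is $T_B$.

Write $A=I\times F$, and let $v$ be the continuation. We claim that
$$\|v\|_A^2\le C(\eta+M^{-1})\lambda.\tag{3.3}$$

Let $L=J\times F_L$ be a leaf of $T_B$ adjacent to $A$. Then $\rho(L)\le\rho(A)+|L|$. If $|L|\le\nu/2$, we would have
$$\rho(L)+M|L|\le\rho(A)+(M+1)\nu/2\le h,$$
contrary to the choice of $A$. So $|L|>\nu/2$. Since $F_L\subset F$, this also gives $|J|>|I|/2$. There are two cases.

*Case 1: $|L|<M\nu$.* Then $\rho(L)<h$ and $|L|\le h$. Lemma 6(i) gives $|\hat\theta-p|\le C\sqrt{\eta\lambda/\nu}$ on $L$. Put $J'=J$.

*Case 2: $|L|\ge M\nu$.* Every lattice point within distance $M\nu-1$ of $A$ lies in $Q$. Hence $L\cap Q=J'\times F_L$, where $J'$ is adjacent to $I$ and either $J'=J$ or $|J'|\ge M\nu-1$. In both cases $|L\cap Q|\ge M\nu/2$. Since $h\ge M\nu$, Lemma 6(ii) gives $|\hat\theta-p|\le C\sqrt{\lambda/(M\nu)}$ on $J'\times F_L$.

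In either case $|J'|>|I|/2$ and $\min(r+1,|J'|)=\min(r+1,|J|)$. By Lemma 8, the bound on $J'\times F_L$ extends, up to a constant, to $v$ on $I\times F_L$. So $v^2\le C(\eta+M^{-1})\lambda/\nu$ everywhere on $A$, which proves (3.3).

Now delete $A$ and stretch across it every node of $T_B$ adjacent to $A$. The new tree has one leaf fewer. Fit $p+v$ on $A$ and keep $\hat\theta$ elsewhere; by Stage 1, this is a polynomial of degree at most $r$ on each new leaf. The objective (1.2) changes by
$$\|y-p-v\|_A^2-\|y-\Pi_Ay\|_A^2-\lambda=\|v\|_A^2-2\langle(y-p)_A,v\rangle+\|\Pi_A(y-p)\|_A^2-\lambda.$$
By (3.2) and (N2), this is at most $(\|v\|_A+2\sqrt{\eta\lambda})^2-\lambda$. By (3.3) it is negative when $\eta$ and $1/M$ are small. This contradicts optimality. ∎

**Stage 4: Conclusion.**

*Proof of Theorem 1.* Let $L$ be the leaf containing $x$. Since $\rho(L)<|L|$, Proposition 7 gives $|L|>h/(M+1)$. The box $R=L\cap Q$ either equals $L$ or has a side with at least $h$ points. So $|R|\ge h/(M+1)$, and Lemma 6(ii) yields $|\hat\theta_x-p(x)|\le C\sqrt{(M+1)\lambda/h}$. As $|p(x)-\theta^*_x|\le\sqrt{\lambda/h}$, this proves (3.1).

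For dyadic CART, suppose that the leaf $L\ni x$ has a parent $P$ with $|P|\le h$. Then $P\subset Q$. Merge its $k\ge2$ leaves into one. By (3.2), this raises the residual sum of squares by at most $4\eta\lambda k$, which is less than the saving $\lambda(k-1)$. Hence $|L|>h/2$.

Intersect $L$ with the dyadic cube that contains $x$ and has side in $(h/2,h]$. The result is a dyadic box $R\subset L\cap Q$ with $|R|>h/2$. It can be separated from the rest of $L$ by at most $\log_2n$ midpoint cuts. The proof of Lemma 6(ii) therefore applies with $\log_2n$ in place of $2d$. ∎

*Proof of Corollary 2.* Let $t=\min\{s,(\lambda/(H^2N))^{1/(2\alpha+1)}\}$, with $t=s$ if $H=0$, and let $h=\lceil tN\rceil$. Taylor's theorem gives $b(x,h)\le CHt^\alpha$. Substitute in (2.1). ∎

### 3.1. Two facts about polynomials

The first is standard; compare [7, §3.1].

**Lemma 8.** *Let $I$ be an integer interval and $p$ a univariate polynomial of degree less than $q=\min(r+1,|I|)$. For real $t$ within distance $2|I|$ of $I$,*
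$$|p(t)|+|I|\,|p'(t)|\le C\|p\|_I/\sqrt{|I|}.$$
*Moreover, $\|p\|_{\infty,R}\le C\|p\|_R/\sqrt{|R|}$ for every box $R$ and every $p\in S_R$.*

*Proof.* Let $\ell=\lfloor|I|/q\rfloor\ge|I|/(2q)$. The interval $I$ contains $\ell$ disjoint arithmetic progressions with $q$ terms and difference $\ell$. On one of them $\sum p^2\le\|p\|_I^2/\ell$. Lagrange interpolation at its points gives the first bound. For the second, apply the square of the first to one coordinate at a time. ∎

**Lemma 9.** *Given $\xi\in(0,1)$, there are $m_0,c_0>0$, depending only on $r$ and $\xi$, such that*
$$\sum_{i\in I}\big(p(i)-(-1)^{\lceil i/m\rceil}\big)^2\ge c_0|I|$$
*whenever $m\ge m_0$ is an integer, $I$ is an interval with $|I|>(1+\xi)m$, and $\deg p\le r$.*

*Proof.* By cutting $I$ into pieces we may assume $|I|\le4m$. Each sign occurs at least $\xi m$ times in $I$. If the sum is at least $\xi m/4$, we are done.

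Otherwise $p$ takes a value above $1/2$ and a value below $-1/2$ on $I$, and $\|p\|_I\le2\sqrt{|I|}$. Lemma 8 gives $|p'|\le C/m$. So $|p|\le1/2$ at no fewer than $m/C-1$ points of $I$, and each contributes at least $1/4$. ∎

## 4. Proof of the lower bounds

Write $x=(u,z)$ with $u\in[N]^{d-1}$ and $z\in[N]$. For a power of two $m\le N$, let
$$\chi(u,z)=\chi(u)=\prod_{j<d}(-1)^{\lceil u_j/m\rceil},\qquad k_0=(N/m)^{d-1}.$$
The function $\chi$ is constant on each of $k_0$ tubes, and these are the leaves of a dyadic tree. The next lemma says that an economical approximation of $\chi$ cannot afford to interrupt the tubes.

**Lemma 10.** *There are constants $K,m_0$, depending only on $d,r$, such that the following holds for $m\ge m_0$ and $a>0$. Suppose that $\theta$ is a polynomial of degree at most $r$ on each box of a partition of $[N]^d$ into $k$ boxes, and that*
$$k\le1.1\,k_0,\qquad N^{-d}\|\theta-a\chi\|^2\le3a^2/K.\tag{4.1}$$
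*Then $|\theta(u,N/2)-a\chi(u)|\le a/2$ for at least half of all $u$.*

*Proof.* Define $\xi$ by $(1+\xi)^{d-1}=1.1$. Call a box *wide* if one of its first $d-1$ sides exceeds $(1+\xi)m$. Applying Lemma 9 along that side gives $\|\theta-a\chi\|_L^2\ge c_0a^2|L|$ for each wide box $L$ of the partition. For large $K$, wide boxes thus cover at most $1\%$ of the lattice. So there are levels $z_1\le N/3$ and $z_2\ge2N/3$ at each of which they cover at most $4\%$ of the points.

A box that is not wide covers at most a fraction $1.1/k_0$ of any level. Hence at least $0.87k_0$ boxes meet level $z_2$, and at most $0.23k_0$ boxes miss it. Those that miss it and are not wide cover at most $26\%$ of level $z_1$. Consequently, for at least $70\%$ of all $u$, the points $(u,z_1)$ and $(u,z_2)$ lie in the same box.

By Markov's inequality, $\sum_z(\theta(u,z)-a\chi(u))^2\le30a^2N/K$ for at least $90\%$ of all $u$. If $u$ has both properties, then $\theta(u,\cdot)-a\chi(u)$ is a polynomial on $[z_1,z_2]$. Lemma 8 bounds it there by $Ca/\sqrt K$, which is at most $a/2$ for large $K$. ∎

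*Proof of Theorem 3.* Let $\delta=1/100$. Given $m$, put
$$\kappa=\lambda k_0/n,\qquad a^2=K\kappa.$$
We first show that $\hat\theta$ satisfies (4.1) on the event (N1), provided that
$$\text{the mean square of }\theta^*-a\chi\text{ is at most }\delta\kappa.\tag{4.2}$$

This is the usual argument for an oracle inequality [9, 6]. If $\theta$ is a polynomial on each box of a partition into $k$ boxes, then (N1) and Cauchy–Schwarz give $|\langle\epsilon,\theta-\theta^*\rangle|\le\sqrt{\eta\lambda k}\,\|\theta-\theta^*\|$. Let the optimal tree have $k$ leaves. Comparing $\hat\theta$ with $a\chi$ in (1.2) yields
$$\tfrac12\|\hat\theta-\theta^*\|^2+(1-2\eta)\lambda k\le2\|a\chi-\theta^*\|^2+(1+\eta)\lambda k_0\le1.03\,\lambda k_0.$$
So $k\le1.1k_0$ and $\|\hat\theta-a\chi\|^2\le3\lambda k_0$, which is (4.1).

Fix a smooth $\psi$ supported in $[-1,1]$, with $|\psi|\le1$, $|\psi|_\alpha\le1$ and $\psi(0)>0$. For $H>0$ define the bump
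$$g(t)=Hw^\alpha\psi\big((t_d-\tfrac12)/w\big),\qquad\text{where } 12H^2w^{2\alpha+1}=\delta\kappa.$$
Then $|g|_\alpha\le H$. If $wN\ge1$, its mean square is at most $\delta\kappa/4$. Its value on $\{t_d=\frac12\}$ is
$$G=c\,H^{1/(2\alpha+1)}\kappa^{\alpha/(2\alpha+1)}.$$
In both constructions below, $\kappa\to0$, $w\to0$ and $wN\to\infty$. In particular $G/a\to\infty$. For $H=0$ take $g=0$.

(a) Let $m$ be the least power of two with $m\ge m_0$, so that $\kappa\asymp\lambda/N$. Let $s=\delta/(12K)$. Take $f=g$ on the slab $\{|t_d-\frac12|\le s\}$, and $\theta^*=a\chi$ outside it. The mean square of $\theta^*-a\chi$ is at most $2(3sa^2+\delta\kappa/4)=\delta\kappa$, so (4.2) holds.

By Lemma 10, w.h.p. $a/2\le|\hat\theta(u,N/2)|\le3a/2$ for at least half of all $u$. At these points the error is at least $G/2$ if $H>0$, and at least $a/2$ if $H=0$.

(b) Let $\varphi$ be a smooth $2$-periodic function with $|\varphi|\le1$ that equals $(-1)^{\lceil t\rceil}$ whenever $\operatorname{dist}(t,\mathbb Z)\ge\zeta$. Put
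$$f_0(t)=a\prod_{j<d}\varphi(Nt_j/m).$$
The mean square of $f_0-a\chi$ is at most $4d(2\zeta+1/m)a^2$. This is at most $\delta\kappa/4$ if $\zeta$ is a small constant and $m\ge m_1$, for a constant $m_1\ge m_0$.

We have $|f_0|_\alpha\le Ca(N/m)^\alpha$. Choose the least power of two $m\ge m_1$ for which this bound is at most $1/2$. If $\alpha<1/2$, then $m$ is bounded and $\kappa\asymp\lambda/N$. If $\alpha\ge1/2$, then
$$m/N\asymp(\lambda/n)^{1/(2\alpha+d-1)},\qquad\kappa\asymp(\lambda/n)^{2\alpha/(2\alpha+d-1)}.$$
In the latter case $wN\to\infty$ because $2\alpha d<(2\alpha+1)(2\alpha+d-1)$.

Take $f=f_0+g$ with $H=1/2$. For large $N$, this $f$ lies in $\mathcal H^\alpha$ and satisfies (4.2). By Lemma 10, w.h.p. the error somewhere is at least $G-5a/2\ge G/2$. ∎

## 5. Proof for random design

In this section, boxes are products of intervals in $(0,1]$ and $|R|$ denotes volume. A *grid box* has half-open sides $(a,a']$ with endpoints in $N^{-1}\mathbb Z$. Let $\eta=\min\{1/100,\tau/(20d)\}$. For a set $Z$ and a function $g$ with $|g|\le1$, write
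$$\mathcal E(g,Z)=n\int_Z(g-f)^2,\qquad\hat{\mathcal E}(g,Z)=\sum_{i:X_i\in Z}\big[(y_i-g(X_i))^2-\epsilon_i^2\big].$$

A leaf with few observations may now be long, so the descent in Proposition 7 is not available. We show instead that a large error at one point spreads to a large set.

**Stage 1: The effective noise.** For a grid box $B=(s,s']\times F$, let $T_B$ be the fitted tree chosen on $B$ by the local rule. Let $a<s\le t<s'$ be grid points. Take the leaves of $T_B$ that touch its left face and meet the layer $(t,t+\frac1N]\times F$. Extend each, with its fitted value, over $(a,s]$ in the first coordinate. This gives a function $g$ on a set $Z$ disjoint from $B$. We call $(g,Z)$ a *continuation of $B$*, and use the same term for the other faces of $B$.

**Lemma 11.** *Let $|f|\le1$, and let $C_4$ be large enough. W.h.p. the following hold.*

*(R1) $|\hat{\mathcal E}(g,Z)-\mathcal E(g,Z)|\le\eta\,\mathcal E(g,Z)+\eta\lambda$ for all grid boxes $Z$ and all constants $g\in[-1,1]$.*

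*(R2) $\hat{\mathcal E}(g,Z)\le(1+\eta)\mathcal E(g,Z)+\eta\lambda$ for all continuations $(g,Z)$.*

*Proof.* Let $\eta'=\eta/10$. Fix a nonrandom pair $(g,Z)$, and put $\Delta_i=(g-f)(X_i)\mathbf 1_Z(X_i)$. The summands of $\hat{\mathcal E}$ are $\Delta_i^2-2\epsilon_i\Delta_i$. Given $X_i$, their moment generating function at $t=\pm c\eta'/(1+\sigma^2)$ is at most
$$\exp\big((t+2\sigma^2t^2)\Delta_i^2\big)\le1+(t+\eta'|t|)\Delta_i^2.$$
Chernoff's bound gives
$$\mathbb P\big(|\hat{\mathcal E}-\mathcal E|>\eta'\mathcal E+\eta'\lambda\big)\le2\exp\big(-c\eta'^2\lambda/(1+\sigma^2)\big).\tag{5.1}$$

For (R1), take a union bound over grid boxes and over constants in $n^{-2}\mathbb Z\cap[-1,1]$. Outside an event of probability $n^{-4}$ we have $\max_i|\epsilon_i|\le C\sigma\sqrt{\log n}$. Rounding the constant then changes $\mathcal E$ and $\hat{\mathcal E}$ by at most $C(1+\sigma)\le\eta'\lambda$.

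For (R2), condition on which observations fall in $B$ and on their values. This determines $(g,Z)$. The other $n'$ design points are independent and uniform on $B^c$. So (5.1) holds with $\mathcal E$ replaced by $\mathcal E'=\mathcal E\,n'/(n|B^c|)$.

The binomial Chernoff bound gives $n'\le(1+\eta')n|B^c|+\eta'\lambda$, with a failure probability of the same form. Since $\mathcal E\le4n|B^c|$, this yields $\mathcal E'\le(1+\eta')\mathcal E+4\eta'\lambda$. There are polynomially many continuations, so a union bound proves (R2). ∎

**Stage 2: A monotonicity formula.** For a box $R$, let $k(R)$ be the number of leaves of the fitted tree contained in $R$. Define its cost and cost density by
$$\mathcal C(R)=\mathcal E(\hat f,R)+\lambda k(R),\qquad D(R)=\frac{\mathcal C(R)}{n|R|}.$$

**Proposition 12.** *Let $f\in\mathcal H^\alpha$, and assume (R1) and (R2). Let $P=(a,a']\times F$ be a node of the fitted tree, and let $t\in(a,a')$ be a grid point. Put $R=(a,t]\times F$ and $R'=(a,t+\frac1N]\times F$. If $(t-a)^{2\alpha}\le\eta^2D(R)$, then*
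$$D(R')\ge D(R)\,(|R|/|R'|)^{8\eta}.$$
*The same holds at every face of $P$.*

*Proof.* Consider the nodes in the subtree at $P$ that meet the layer $R'\setminus R$. Whenever one of them is cut in the first coordinate at a position at most $t$, remove that cut and delete the left child.

The deleted children are disjoint, and their union $Z$ is the union of the $k=k(R)$ leaves contained in $R$. In particular, at most $k$ cuts are removed in this way. The new tree has $k$ fewer leaves. Its fit is $g(s,z)=\hat f(t+\frac1N,z)$ on $R$, and it agrees with $\hat f$ outside $Z$.

A leaf in $P$ that meets the layer starts either at $a$ or at the last removed cut above it. Group the leaves of the second kind by that cut. The group of a cut with right child $B$ consists exactly of the leaves of $T_B$ that touch its left face and meet the layer. Thus $(g,Z)$ is a disjoint union of at most $k$ continuations.

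Optimality gives $\hat{\mathcal E}(\hat f,Z)+\lambda k\le\hat{\mathcal E}(g,Z)$. Apply (R1) to each deleted leaf and (R2) to each continuation:
$$(1-\eta)\mathcal E(\hat f,Z)+(1-2\eta)\lambda k\le(1+\eta)\mathcal E(g,Z).$$
Since $g=\hat f$ on $R\setminus Z$, it follows that $(1-2\eta)\mathcal C(R)\le(1+\eta)\mathcal E(g,R)$.

The box $R$ consists of $\ell=N(t-a)$ translates of the layer, each shifted by at most $t-a$. Minkowski's inequality and the Hölder condition give
$$\mathcal E(g,R)^{1/2}\le\big(\ell\,\mathcal E(\hat f,R'\setminus R)\big)^{1/2}+(n|R|)^{1/2}(t-a)^\alpha.$$
By hypothesis the last term is at most $\eta\,\mathcal C(R)^{1/2}$. Hence $\ell\,\mathcal E(\hat f,R'\setminus R)\ge(1-8\eta)\mathcal C(R)$, and
$$\mathcal C(R')\ge\Big(1+\frac{1-8\eta}{\ell}\Big)\mathcal C(R)\ge\Big(1+\frac1\ell\Big)^{1-8\eta}\mathcal C(R).$$
As $|R'|/|R|=1+1/\ell$, this is the claim. ∎

**Stage 3: From a point to the root.**

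*Proof of Theorem 4(a).* We may assume $\lambda\le n$. Let $\Omega=(0,1]^d$. By (R1) and optimality, every admissible fit $g$ with $k$ leaves satisfies
$$(1-\eta)\,\mathcal C(\Omega)\le(1+\eta)\big(\mathcal E(g,\Omega)+\lambda k\big).\tag{5.2}$$
Taking a grid of cells with sides of order $(\lambda/n)^{1/(2\alpha+d)}$ gives
$$D(\Omega)\le C(\lambda/n)^{2\alpha/(2\alpha+d)}.\tag{5.3}$$

Fix $x$ with $e=|\hat f(x)-f(x)|>0$, and let $L$ be its leaf. Let $R_0$ be the intersection of $L$ with the cube of half-side $(e/2)^{1/\alpha}$ centred at $x$. The error is at least $e/2$ throughout $R_0$, so $D(R_0)\ge e^2/4$.

We build a chain $R_0\subset R_1\subset\dots\subset\Omega$. First enlarge $R_0$ to $L$, one coordinate at a time. Then pass from each node to its parent by adding grid layers one at a time. Put
$$\mu_i=\min\{e^2/4,\ D(R_0),\dots,D(R_i)\},\qquad \xi_i=\log\frac1{\eta^2\mu_i}\ge0.$$
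Call the step from $R_i$ to $R_{i+1}$ *narrow* if the side $w$ of $R_i$ being enlarged satisfies $w^{2\alpha}\le\eta^2\mu_i$, and *broad* otherwise. Steps inside $L$ are broad, because they have $w\ge(e/2)^{1/\alpha}$.

By Proposition 12, a narrow step increases $\xi$ by at most $8\eta\log(|R_{i+1}|/|R_i|)$. Since $|L|\ge N^{-d}$, all narrow steps together add at most $8\eta d\log N\le2\tau\log n$.

Since $\mathcal C$ is monotone, a broad step increases $\xi$ by at most $\log(|R_{i+1}|/|R_i|)$. Suppose that the first broad step in some coordinate has index $i$. That side then exceeds $\exp(-\xi_i/2\alpha)$, and it never exceeds $1$. So all broad steps in that coordinate together add at most $\xi_i/2\alpha$.

Let $i_1<i_2<\cdots$ be these first indices; there are at most $d$ of them. For every $i$ we have shown
$$\xi_i\le\xi_0+2\tau\log n+\frac1{2\alpha}\sum_{j:\,i_j<i}\xi_{i_j}.$$
By induction on $j$, the last value of $\xi$ is at most
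$$\Big(1+\frac1{2\alpha}\Big)^d(\xi_0+2\tau\log n)=\gamma^{-d}(\xi_0+2\tau\log n).$$
By (5.3) it is at least $\frac{2\alpha}{2\alpha+d}\log(n/\lambda)-C$. Since $\xi_0=\log(4/(\eta^2e^2))$, we conclude that
$$e\le C\eta^{-1}n^\tau(\lambda/n)^{\gamma^d\alpha/(2\alpha+d)}.\qquad∎$$

*Proof of Theorem 4(b).* Take $\eta=1/100$, and identify the grid cells with $[N]^d$. Use the notation of Section 4 with $r=0$. In $\kappa=\lambda k_0/n$, the number $n$ is now the sample size.

Suppose that $a\le1$ and $\int(f-a\chi)^2\le\delta\kappa$. Then (5.2) with $g=a\chi$ gives $\mathcal C(\Omega)\le1.04\lambda k_0$. So $\hat f$ satisfies (4.1), and Lemma 10 applies.

For the first assertion, use $f=f_0+g$ from the proof of Theorem 3(b), with $m/N\asymp(\lambda/n)^{1/(2\alpha+d-1)}$. This choice is available for every $\alpha$, since $N\ge n$ forces $m\to\infty$. The error is at least $G/2\asymp(\lambda/n)^\beta$.

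For the second, let $m$ be the least power of two for which $a\le1$. Then $m\to\infty$ and $a\ge2^{-(d-1)/2}$. Take $f=0$ on the slab of half-width $s=\delta/(12K)$, and $f=a\chi$ outside it. Lemma 10 gives $|\hat f|\ge a/2$ on half of the central hyperplane. ∎

## 6. Concluding remarks

**Globally smooth functions.** On the lattice, we have found the exact local rate of ORT for all $d$, $r$ and $\alpha\le r+1$. We have found its exact sup-norm rate on $\mathcal H^\alpha$ when $d=1$ or $\alpha<1/2$. For $d\ge2$ and $\alpha\ge1/2$, we show only that the sup-norm exponent of $1/n$ lies between $\alpha/(d(2\alpha+1))$ and $\beta$. These agree at $\alpha=1/2$. Under random design the exponents in Theorem 4 do not match, and we do not claim that either is sharp.

**Other partitions.** Lemma 10 applies to every partition into boxes, so allowing non-hierarchical partitions does not remove the lower bounds. The upper bounds use the tree structure twice: a sibling can be stretched across a deleted leaf, and its fit depends only on its own data. We do not know whether they hold for arbitrary rectangular partitions.
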